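# Orienting Strong Edges in QVF DAG Models: A Linear Lower Bound and Optimal Flow Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Raskutti showed that DAG models with a quadratic variance function (QVF) are identifiable through overdispersion. They gave a polylogarithmic sample bound for the causal ordering when the moralized graph is known and has bounded degree. That bound requires every edge to be strong. We show that this requirement cannot be removed, even if only the strong edges are to be oriented. We construct Poisson, Binomial and Negative Binomial DAG models on a known path with $p$ nodes, in which all but a vanishing fraction of the edges have a fixed nonzero weight, and in which no estimator orients these edges better than a coin toss from $n=o(p)$ samples. We then determine the optimal rate on forests. If the depth is at most $D$ and all weights have magnitude at least $\tau\ge0$, the minimax sample size for orienting the edges above a fixed strength has order
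$$\min\{D\log(ep/D),\ \tau^{-4}\log p\}.$$
The first term is attained by a new algorithm, flow scoring, which is based on a conservation law along directed paths. For Poisson DAG models of any bounded degree, we show that polynomially many samples suffice without a minimum edge strength.

## 1 Introduction

A directed acyclic graphical (DAG) model records which variables act on which others. Its edge directions can be learned from observational data only under additional assumptions. For count data, a natural assumption is that the conditional variance of each node is a known quadratic function of its conditional mean. Park and Raskutti [1], extending [2], proved that these QVF DAG models are identifiable and proposed the OverDispersion Scoring (ODS) algorithm. Given a moralized graph of degree $d$, their Theorem 3.9 gives a sample size of order $\log^{5+d}p$ for the causal ordering, which covers the high-dimensional setting $p>n$.

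This guarantee rests on their Assumption 3.8: omitting any parent of any node creates overdispersion of at least a fixed size $M_{\min}$. Exact recovery clearly needs some such condition. One might expect, however, that without it only the weak edges are lost, as in sparse regression. In this paper we ask how many samples are needed to orient the strong edges when weak edges may also be present.

We answer in three steps.

1. We show that order $p$ samples are necessary, even on a known path and even to improve on random guessing (Theorem 2.2 and Corollary 2.3). The examples belong to the generalized linear families simulated in [1].
2. We determine the minimax sample size on forests, up to constants, jointly in the number of nodes, the depth and the smallest weight (Corollary 3.4).
3. We show that the sample size remains polynomial in $p$ for Poisson DAG models of bounded degree (Theorem 3.5).

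Our results combine two ideas: *near reversibility* and *conservation*. A stationary chain with a constant edge weight has the same law in both directions. If the weights rise slowly from near zero and then slowly return, the chain remains almost reversible, and both ends look like roots. In the other direction, each node of a wrongly oriented chain shows a small discrepancy. These discrepancies can be measured so that they add up to a constant, however thinly they are spread.

A number of papers have refined the guarantees of [1]; see [3] for a survey. Park and Park [4] weaken the margin to an averaged one and obtain the bound $d^2\log^9p$ for log-linear Poisson models of indegree $d$. Zhou et al. [5] recover the graph by topological layers, and Rajendran et al. [6] treat general Bregman scores. These analyses all use a gap at every node. The lower bounds for sparse Bayesian networks [7], equal-variance Gaussian models [8, 9] and poly-forests [10] are logarithmic in $p$ at fixed degree and signal strength. The closest earlier phenomenon is due to Robins et al. [11]: under faithfulness alone, weak dependencies prevent uniformly consistent causal inference already in fixed dimension. In our models uniform consistency holds for each $p$, and the obstruction grows with the dimension. To our knowledge, neither a polynomial lower bound at bounded degree nor a uniform guarantee without a minimum edge strength was known for these models.

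Several tools are borrowed. The reversible pair in Section 2.2 is an auto-model of Besag [12], and time reversibility is a known obstacle to causal inference [13]. The estimate for slowly varying chains follows the reasoning of the work identity in thermodynamics [14] and of annealed importance sampling [15]. We also use the second moment method for mixtures [16] and the coupling approach to concentration for Markov chains [17].

Section 2 defines the models and gives the construction. Section 3 presents the algorithm, its guarantees and the matching lower bound. All proofs are in the Appendix.

## 2 QVF DAG Models and Nearly Reversible Chains

Let $G$ be a DAG on $p$ nodes, with parent sets $\mathrm{pa}(j)$. Its moralized graph $G^m$ joins two nodes if they are adjacent in $G$ or share a child. We call $G$ a *forest* if each node has at most one parent. In that case $G^m$ is the skeleton, and $G$ is determined by one root in each component. The *depth* of $G$ is the number of edges in its longest directed path. Every estimator below receives $G^m$ and $n$ independent samples.

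### 2.1 Count-valued QVF DAG models

The three count-valued natural exponential families with quadratic variance [18] can be written together as
$$f_\eta(x)=h(x)e^{\eta x-A(\eta)},\qquad h(x)=\frac1{x!}\prod_{i=0}^{x-1}(1-\sigma i),\qquad A(\eta)=\frac{\log(1+\sigma e^\eta)}{\sigma},$$
where $A(\eta)=e^\eta$ if $\sigma=0$. The variance at mean $\mu$ is $\mu-\sigma\mu^2$.

| Distribution | $\sigma$ | Domain of $\eta$ | Allowed edge weights |
|---|---|---|---|
| Poisson | $0$ | $\mathbb R$ | $[-\theta_{\max},0)$ |
| Binomial, $N\ge2$ trials | $1/N$ | $\mathbb R$ | $[-\theta_{\max},\theta_{\max}]\setminus\{0\}$ |
| Negative Binomial, shape $R$ | $-1/R$ | $(-\infty,\log R)$ | $[-\theta_{\max},0)$ |

Negative weights keep the unbounded families stable, as in the Poisson simulations of [1]. We fix one family and consider the models
$$X_j\mid X_{\mathrm{pa}(j)}\sim f_{\eta_j},\qquad \eta_j=a_j+\sum_{i\in\mathrm{pa}(j)}\theta_{ij}X_i. \tag{1}$$
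The intercepts lie in a fixed interval $[a_-,a_+]$ inside the domain, with $a_-<a_+$.

Fix $\theta_*\in(0,\theta_{\max}]$, and call an edge *strong* if $|\theta_{ij}|\ge\theta_*$. Constants $c,C>0$ depend only on $(\sigma,a_-,a_+,\theta_{\max},\theta_*)$, and subscripts indicate any further dependence.

For $1\le D<p$ and $0\le\tau\le\theta_*$, let $\mathcal F(p,D,\tau)$ be the class of models (1) on forests of depth at most $D$ whose weights all satisfy $|\theta_{ij}|\ge\tau$. The quantity $\tau^2$ plays the role of $M_{\min}$. For example, on a Binomial path the margin of [1] at a node has the order of its squared incoming weight.

Let $n^*(p,D,\tau)$ be the least $n$ for which some estimator orients all strong edges correctly with probability at least $9/10$, for every model in $\mathcal F(p,D,\tau)$.

### 2.2 Nearly reversible chains

For intuition, begin with two nodes. Put $a=a_+$, and for $\theta\le0$ define
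$$K_\theta(x,y)=f_{a+\theta x}(y),\qquad \pi_\theta(x)=Z(\theta)^{-1}h(x)e^{ax+A(a+\theta x)},$$
where $Z(\theta)$ is the normalizing constant. Then
$$\pi_\theta(x)K_\theta(x,y)=Z(\theta)^{-1}h(x)h(y)e^{a(x+y)+\theta xy} \tag{2}$$
is symmetric in $x$ and $y$, so both conditional laws have the form (1). This is consistent with identifiability, because $\pi_\theta$ is overdispersed for $\theta\ne0$ and cannot be the law of a root. However, $\pi_\theta$ is close to a valid root law when $\theta$ is small. The next proposition lets us move from small weights to large ones while nearly preserving the symmetry.

**Proposition 2.1.** *Consider the path $0,1,\dots,L$, where edge $t$ joins $t-1$ and $t$ and has weight $\theta_t\in[-\theta_*,0]$. Suppose that $\theta_1=\theta_L$. Let $Q_\to$ and $Q_\leftarrow$ be the laws of the chains with kernels $K_{\theta_t}$, started from $\pi_{\theta_1}$ at node $0$ and at node $L$ respectively. Then*
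$$\mathrm{KL}(Q_\to\,\|\,Q_\leftarrow)\le C\sum_{t=1}^{L-1}(\theta_{t+1}-\theta_t)^2 .$$

Now take $\ell\ge1$, $L\ge4\ell$ and $0<\tau\le\theta_*$, and set
$$\theta_t=\theta_{L+1-t}=\begin{cases}-\tau,&1\le t\le\ell,\\ -\tau-(\theta_*-\tau)(t-\ell)/\ell,&\ell\le t\le2\ell,\\ -\theta_*,&2\ell\le t\le L+1-2\ell.\end{cases} \tag{3}$$
We call the edges in the last range *central*. They are strong, and fewer than $4\ell$ edges are not central.

Let $P_r$ be the model (1) with these weights and root $r$. Every non-root node has intercept $a$, and the root has an intercept $a'\in[a_-,a_+]$ specified in Lemma A.2. Define two mixtures of laws of the whole sample:
$$\bar P_\to=\frac1\ell\sum_{r=0}^{\ell-1}P_r^{\otimes n},\qquad \bar P_\leftarrow=\frac1\ell\sum_{r=0}^{\ell-1}P_{L-r}^{\otimes n}.$$
Every central edge points right in the first mixture and left in the second.

**Theorem 2.2 (Indistinguishable orientations).** *For every $\epsilon>0$ there is $c_\epsilon>0$ such that*
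$$n\le c_\epsilon\min\{\ell,\ \tau^{-4}\log(2\ell)\}\quad\Longrightarrow\quad \mathrm{TV}(\bar P_\to,\bar P_\leftarrow)\le\epsilon .$$

The proof is in Appendix A.3. The bound does not depend on $L$, so $O(n)$ suitably weakened edges can hide the direction of arbitrarily many strong ones.

Under the conclusion of the theorem, an estimator errs on each central edge with average probability at least $(1-\epsilon)/2$. Taking $L=p-1$ and $\ell=\lceil\sqrt{np}\rceil$ gives the following.

**Corollary 2.3 (The high-dimensional setting).** *Let $p\to\infty$ with $n=o(p)$ and $n\tau^4=o(\log p)$. For every estimator there is a model in $\mathcal F(p,p-1,\tau)$ on a path, with a fraction $1-o(1)$ of its edges strong, on which the expected fraction of wrongly oriented edges is at least $1/2-o(1)$.*

Each of these models is identifiable and has a moralized graph of degree two. The failure is specific to directions. For any edge $\{j,k\}$ of a forest, in either orientation, the weight equals
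$$\theta(j,k)=\log\frac{P(X_j=0,X_k=0)\,P(X_j=1,X_k=1)}{P(X_j=0,X_k=1)\,P(X_j=1,X_k=0)}. \tag{4}$$
Hence all the weights can be estimated with error $O(\sqrt{\log p/n})$.

## 3 Flow Scoring Algorithm

On a forest, ODS finds a root by looking for a node with no overdispersion. In the example above, many nodes have almost none. Flow scoring instead tests a candidate root by accumulating evidence along the paths that leave it.

Fix a smooth function $\Gamma:\mathbb R\to[0,1]$ that equals $0$ up to $2\cosh(\theta_*/4)$ and equals $1$ from $2\cosh(\theta_*/2)$ on. The *flow* of an edge of weight $\theta$ is
$$g(\theta)=\Gamma(2\cosh(\theta/2)).$$
It is $1$ for strong edges and $0$ when $|\theta|\le\theta_*/2$.

The key point is that the flow leaving a node along a directed path can be computed without knowing which way the path runs. Let $i,j,k$ be consecutive nodes of a path. We allow $i=\varnothing$, with $X_\varnothing\equiv0$. Suppose $\sigma<1/2$, and put
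$$q(x)=\frac{P(X_i=0,X_j=x,X_k=0)}{h(x)},\qquad x=0,1,2,3.$$
For $x=1,2$ define
$$\delta_x=\log\frac{q(x)^2}{q(x-1)q(x+1)},\qquad I_x=\frac{e^{\sigma\delta_x}-1}{\sigma},$$
with $I_x=\delta_x$ if $\sigma=0$. The *local score* is
$$T(i,j,k)=g(\theta(j,k))-\chi(I_1)\chi(I_2)\,\Gamma\!\left(\frac{I_1+I_2+\sigma I_1I_2}{\sqrt{I_1I_2}}\right). \tag{5}$$
Here $\chi$ is a smooth cutoff that vanishes for small or negative arguments, and the product is zero wherever a cutoff vanishes. Appendix A.4 specifies $\chi$ and gives a different local score for the remaining case, the Binomial with $N=2$.

For the path $r=v_0,v_1,\dots,v_m=v$ in $G^m$, with $v_{-1}=\varnothing$, define
$$\mathcal S(r,v)=\sum_{t=0}^{m-1}T(v_{t-1},v_t,v_{t+1}).$$

**Proposition 3.1 (Conservation law).** *Consider a component of a forest model with root $r^*$.*

*(a) $\mathcal S(r^*,v)=0$ for every $v$.*

*(b) If the path from $r$ to $r^*$ contains a strong edge, then $|\mathcal S(r,v)|\ge1$ for some $v$ on that path.*

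*(c) $T(i,j,k)=\Psi(u)$, where $u$ lists the probabilities of a fixed number of events in $(X_i,X_j,X_k)$, and $\Psi$ is a fixed smooth function with compact support.*

**Algorithm 1: Flow Scoring**

*Input:* $n$ samples and the forest $G^m$.

1. Compute each $\widehat T(i,j,k)=\Psi(\widehat u)$ from empirical frequencies, and let $\widehat{\mathcal S}$ denote the resulting path sums.
2. In each component, choose $\widehat r$ to minimize $\max_v|\widehat{\mathcal S}(r,v)|$.
3. Orient every edge of the component away from $\widehat r$.

The algorithm uses neither $D$ nor $\tau$.

### 3.1 Computational Complexity

If $G^m$ has maximum degree $d$, there are $O(pd)$ local scores, and each costs $O(n)$. The largest sum along a path continuing from $i$ through $j$ satisfies
$$M(i,j)=\max\Big\{0,\ \max_{k\ne i}\big[\widehat T(i,j,k)+M(j,k)\big]\Big\},$$
where $k$ ranges over the neighbors of $j$. The smallest sum satisfies the analogous recursion. The total cost is therefore $O(npd)$, the same as for the ordering step of ODS.

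### 3.2 Statistical Guarantees

We first treat forests, where the upper and lower bounds match, and then turn to graphs with several parents per node.

#### 3.2.1 Upper bound for forests

**Theorem 3.2 (Recovery of strong edges).** *For every $\epsilon>0$ there is $C_\epsilon$ such that the following hold for all models in $\mathcal F(p,D,\tau)$.*

*(a) If $n\ge C_\epsilon D\log(ep/D)$, flow scoring orients every strong edge correctly with probability at least $1-\epsilon$. This includes $\tau=0$.*

*(b) If $n\ge C_\epsilon\tau^{-4}\log p$, choosing in each component the node with the smallest median-of-means estimate of overdispersion recovers $G$ with probability at least $1-\epsilon$.*

The proof is in Appendix A.5. Part (b) is a routine version of the argument of [1]. In part (a), the errors in the local scores largely cancel along a path. A sum of $D$ scores has random error of order $\sqrt{D/n}$ and bias of order $D/n$.

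#### 3.2.2 Matching lower bound

**Theorem 3.3 (Lower bound).** *For all $1\le D<p$ and $0\le\tau\le\theta_*$, with $0^{-4}=\infty$,*
$$n^*(p,D,\tau)\ge c\min\{D\log(ep/D),\ \tau^{-4}\log p\}.$$

The proof is in Appendix A.6. Together, Theorems 3.2 and 3.3 give the optimal rate.

**Corollary 3.4 (Minimax sample size).** *For Poisson, Binomial ($N\ge2$) and Negative Binomial forests,*
$$n^*(p,D,\tau)\asymp\min\{D\log(ep/D),\ \tau^{-4}\log p\}.$$
*In particular, with no restriction on the depth or the smallest weight, $n^*\asymp p$.*

Thus the weakest edge sets the cost of orienting the strong ones, until that cost reaches a ceiling set by the depth.

A similar statement holds for each fixed forest $G^m$. If its longest path has $D$ edges and $\tau=0$, the sample size lies between $cD$ and $CD\log(ep/D)$. For the lower bound, place the example of Section 2.2 on a longest path and generate all other nodes by the same mechanisms under both mixtures.

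#### 3.2.3 Poisson DAG models of bounded degree

For Poisson models there is also a conservation law for general DAGs, in which cuts replace paths.

**Theorem 3.5 (Bounded degree).** *Consider the Poisson models (1) whose moralized graph has degree at most $d$, with no lower bound on the magnitude of the weights. There is an estimator that orients every strong edge correctly with probability at least $1-\epsilon$ whenever $n\ge C_{d,\epsilon}\,p^{4d+2}\log p$.*

The proof is in Appendix A.7. For each fixed $d\ge2$, the minimax sample size in this class therefore lies between $cp$ and a fixed power of $p$. We have not determined the exponent beyond forests, nor the dependence of the constants on $\theta_*$.

## Appendix

### A.1 Preliminary bounds

The function $A$ is nonnegative, increasing and strictly convex. Both $A'$ and $A''$ are bounded on $(-\infty,a]$. Let $\mathcal C$ be the intersection of $\{0,1,2,3\}$ with the support of the family.

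**Lemma A.1.** *There are constants $\rho,c_0\in(0,1)$ such that in every forest model:*

*(a) $P(X_j=0\mid X_{\mathrm{pa}(j)})\ge\rho$ and $E(X_j^4\mid X_{\mathrm{pa}(j)})\le C$.*

*(b) Any prescribed values in $\mathcal C$ on a connected set of at most three nodes have probability at least $c_0$.*

*(c) $\mathrm{Var}(E(X_j\mid X_i))\ge c\,\theta_{ij}^2$ for every edge $i\to j$.*

*Proof.* The natural parameters are at most $a_+$ in the unbounded families and lie in a fixed compact interval in the Binomial family. This gives (a).

For (b), require in addition that the parent of the top node, if there is one, equals zero. This has probability at least $\rho$. The natural parameters of the prescribed nodes then lie in a fixed compact subset of the domain.

For (c), the variance is at least $P(X_i=0)P(X_i=1)(A'(a_j+\theta_{ij})-A'(a_j))^2$. ∎

By (a), each transition kernel has the form
$$K(x,\cdot)=\rho\,\mathbf 1_{\{0\}}(\cdot)+(1-\rho)\widetilde K(x,\cdot) \tag{6}$$
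for a Markov kernel $\widetilde K$. In particular, applying $K$ multiplies the oscillation $\sup f-\inf f$ of a bounded function by at most $1-\rho$.

### A.2 Proof for Proposition 2.1

Both joint laws contain the factor
$$Z(\theta_1)^{-1}\prod_{t=0}^Lh(x_t)e^{ax_t}\prod_{t=1}^Le^{\theta_tx_{t-1}x_t}.$$
The remaining factor is $\prod_{t=1}^{L-1}e^{-A(a+\theta_{t+1}x_t)}$ for $Q_\to$, and $\prod_{t=1}^{L-1}e^{-A(a+\theta_tx_t)}$ for $Q_\leftarrow$. Hence
$$W:=\log\frac{Q_\to(X)}{Q_\leftarrow(X)}=\sum_{t=1}^{L-1}\varphi_t(X_t),\qquad \varphi_t(x)=A(a+\theta_tx)-A(a+\theta_{t+1}x).$$
Write $\Delta_t=|\theta_{t+1}-\theta_t|$, and put $\varphi_0=0$ and $\Delta_0=0$. Then
$$|\varphi_t(x)|\le\min\{A(a),\ A'(a)\Delta_tx\}.$$

All expectations below are under $Q_\to$. Define
$$H_t(x)=E\Big[\sum_{s\ge t}\varphi_s(X_s)\Bigm|X_t=x\Big],\qquad \bar\Delta_t=\sum_{s\ge t}(1-\rho)^{s-t}\Delta_s .$$
The function $x\mapsto E[\varphi_s(X_s)\mid X_{s-1}=x]$ is bounded by $C\Delta_s$. By (6), the oscillation of $H_t-\varphi_t$ is therefore at most $C\bar\Delta_t$.

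The martingale decomposition of $W$ is $W-EW=\sum_{t=0}^{L-1}d_t$, where
$$d_t=H_t(X_t)-E[H_t(X_t)\mid X_0,\dots,X_{t-1}].$$
The preceding bounds give $|d_0|\le C\bar\Delta_0\le C$, and $|d_t|\le C\min\{1,\bar\Delta_t(1+X_t)\}$ for $t\ge1$. Using $e^{-u}\le1-u+u^2e^{|u|}/2$ and Lemma A.1(a), we obtain
$$E[e^{-d_t}\mid X_0,\dots,X_{t-1}]\le1+C\bar\Delta_t^2 .$$

The two laws have the same support, so $Ee^{-W}=1$. Consequently,
$$e^{EW}=Ee^{-(W-EW)}\le\exp\Big(C\sum_t\bar\Delta_t^2\Big)\le\exp\Big(C\rho^{-2}\sum_t\Delta_t^2\Big),$$
where the last step is Young's convolution inequality. Since $EW=\mathrm{KL}(Q_\to\|Q_\leftarrow)$, the proof is complete. ∎

### A.3 Proof for Theorem 2.2

Write $\pi=\pi_{-\tau}$. We first choose the intercept of the root.

**Lemma A.2.** *There is $a'\in[a_-,a_+]$ such that $w=f_{a'}/\pi$ satisfies*
$$E_\pi w^2\le1+C\tau^4,\qquad E_\pi w^{-1}\le1+C\tau^4 .$$

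*Proof.* Let $\tau_0$ be a small constant. If $\tau>\tau_0$, take $a'=a$. Since $0\le A(a-\tau x)\le A(a)$, the ratio $w$ is bounded above and below by positive constants, which suffices.

If $\tau\le\tau_0$, take $a'=a-\tau A'(a)$, and put
$$\psi(x)=A(a-\tau x)-A(a)+\tau A'(a)x .$$
Then $0\le\psi(x)\le C\min\{\tau x,\tau^2x^2\}$ and $\pi\propto f_{a'}e^\psi$. Let $E$ denote expectation under $f_{a'}$. For small $\tau_0$, the quantity $E[X^4e^{2C\tau X}]$ is bounded. Thus
$$Ee^{u\psi}=1+uE\psi+O(\tau^4)\quad(|u|\le2),\qquad E\psi=O(\tau^2).$$
The terms of first order cancel in both $E_\pi w^2=Ee^{-\psi}\,Ee^{\psi}$ and $E_\pi w^{-1}=Ee^{2\psi}/(Ee^\psi)^2$. ∎

**Lemma A.3.** *Let $(\bar P,Q)$ be either $(\bar P_\to,Q_\to)$ or $(\bar P_\leftarrow,Q_\leftarrow)$. Then, for every event $\mathcal B$,*
$$\mathrm{TV}(\bar P,Q^{\otimes n})^2\le\frac{C(e^{Cn\tau^4}-1)}{\ell},\qquad \bar P(\mathcal B)\ge e^{-Cn\tau^4}\,Q^{\otimes n}(\mathcal B)^2. \tag{7}$$

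*Proof.* By symmetry, consider $Q=Q_\to$. The segment $X_0,\dots,X_\ell$ is stationary, and it is reversible by (2). For $r<\ell$, we may therefore generate $Q$ by drawing $X_r\sim\pi$ and moving outward from $r$. It follows that
$$P_r(x)=w(x_r)Q(x).$$
Cauchy–Schwarz gives $Q^{\otimes n}(\mathcal B)^2\le P_r^{\otimes n}(\mathcal B)(E_\pi w^{-1})^n$. Averaging over $r$ proves the second inequality.

For the first, let $K=K_{-\tau}$. If $E_\pi f=0$, then (6) gives
$$\mathrm{Var}_\pi(Kf)=(1-\rho)^2\mathrm{Var}_\pi(\widetilde Kf)\le(1-\rho)^2E_\pi\widetilde K(f^2)\le(1-\rho)E_\pi f^2 .$$
Hence $\gamma_{rs}=\mathrm{Cov}_Q(w(X_r),w(X_s))$ satisfies $|\gamma_{rs}|\le C\tau^4(1-\rho)^{|r-s|/2}$. By convexity of the exponential,
$$\chi^2(\bar P\,\|\,Q^{\otimes n})=\frac1{\ell^2}\sum_{r,s<\ell}\big[(1+\gamma_{rs})^n-1\big]\le\frac{e^{Cn\tau^4}-1}{\ell^2}\sum_{r,s<\ell}(1-\rho)^{|r-s|/2}.$$
The last sum is at most $C\ell$, and $\mathrm{TV}^2\le\chi^2$. ∎

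The weights (3) have at most $2\ell$ nonzero increments, each of size at most $\theta_*/\ell$. Proposition 2.1 therefore gives
$$\mathrm{KL}(Q_\to\|Q_\leftarrow)\le C/\ell. \tag{8}$$
By Pinsker's inequality and (7),
$$\mathrm{TV}(\bar P_\to,\bar P_\leftarrow)\le C\sqrt{n/\ell}+C\sqrt{(e^{Cn\tau^4}-1)/\ell}.$$
Since $(2\ell)^s-1\le2\ell s$ for $0\le s\le1$, the hypothesis of the theorem makes the right side at most $C\sqrt{c_\epsilon}$ for small $c_\epsilon$. ∎

### A.4 Proof for Proposition 3.1

**The case $\sigma<1/2$.** Suppose that $i,j,k$ form a directed path, in either direction. Let the child of $j$ on this path have intercept $\log B$ and incoming weight $\theta=\log z$. The event defining $q$ sets the parent of $j$ to zero. Since $h(0)=1$,
$$q(x)\propto\exp\{a_jx-A(\log B+\theta x)\}.$$
The same formula holds if $i=\varnothing$ and $j$ is the root. Substituting the expression for $A$ gives
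$$I_x=\frac{Bz^{x-1}(1-z)^2}{J_x^2},\qquad J_x=1+\sigma Bz^x>0 .$$

Now $(J_2-J_1)(J_2-zJ_1)=-\sigma Bz(1-z)^2$. Equivalently,
$$J_2^2+zJ_1^2+\sigma Bz(1-z)^2=(1+z)J_1J_2 .$$
Dividing by $\sqrt z\,J_1J_2$ yields
$$\frac{I_1+I_2+\sigma I_1I_2}{\sqrt{I_1I_2}}=\frac{1+z}{\sqrt z}=2\cosh(\theta/2). \tag{9}$$

By compactness, there is $c_1>0$ such that $I_1,I_2\ge c_1$ whenever $|\theta|\ge\theta_*/2$. Choose $\chi$ smooth, equal to $0$ on $(-\infty,c_1/2]$ and to $1$ on $[c_1,\infty)$. By (9), the term subtracted in (5) then equals $g(\theta)$. This also holds when $|\theta|<\theta_*/2$, because both sides vanish.

On a path leading away from $r^*$, the child of $j$ is $k$. Every local score is therefore zero, which proves (a).

On the path from $r$ toward $r^*$, the child of $j$ is $i$, so
$$T(i,j,k)=g(\theta(j,k))-g(\theta(i,j)).$$
For the first term, $i=\varnothing$ and $q(x)\propto e^{a_jx}$. Thus $I_1=I_2=0$ and $T(\varnothing,j,k)=g(\theta(j,k))$. The sum telescopes to
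$$\mathcal S(r,v_m)=g(\theta(v_{m-1},v_m)).$$
This equals $1$ at a strong edge, which proves (b).

**The Binomial case $N=2$.** For a law $\nu$ on $\{0,1,2\}$, put
$$\kappa(\nu)=\sqrt{\nu(0)\nu(2)}-\nu(1)/2 .$$
Let $u(x,y)=P(X_j=x,X_k=y)$. Multiply its row $x=2$ by $u(1,0)^2/(4u(0,0)u(2,0))$ and renormalize the table. Let $\nu_1,\nu_2$ be the resulting marginals of $x$ and $y$, and define
$$T(i,j,k)=C_1\big(\kappa(\nu_2)-\kappa(\nu_1)\big).$$

If $j\to k$, the modified table has the form $Z^{-1}\binom2x\binom2yB_1^xB_2^yz^{xy}$. Its second marginal is $Z^{-1}\binom2yB_2^y(1+B_1z^y)^2$, so
$$\kappa(\nu_2)=Z^{-1}B_1B_2(1-z)^2 .$$
By symmetry this also equals $\kappa(\nu_1)$. Hence $T=0$, which proves (a).

If $k\to j$, the table is unchanged, because $u(\cdot,0)$ is proportional to a Binomial law. Writing $\kappa_v$ for $\kappa$ of the law of $X_v$, we get $\mathcal S(r,v)=C_1(\kappa_v-\kappa_r)$ along the path toward $r^*$. At the root, $\kappa_{r^*}=0$. If $v$ is the child of a strong edge and $s=E(X_v\mid X_{\mathrm{pa}(v)})/2$, then
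$$\kappa_v=\sqrt{E[(1-s)^2]\,E[s^2]}-E[s(1-s)]\ge\tfrac12\mathrm{Var}(s)\ge c .$$
Here we used $E[(1-s)^2]E[s^2]-(E[s(1-s)])^2=\mathrm{Var}(s)$ and Lemma A.1(c). One of $|\kappa_v-\kappa_r|$ and $|\kappa_{r^*}-\kappa_r|$ is at least $c/2$, so $C_1=2/c$ gives (b).

**Smoothness.** In both cases, $T$ is a smooth function on the open positive orthant of the probabilities involved. These probabilities lie in $[c_0,1]$ by Lemma A.1(b). Multiply by a smooth function that equals one on this cube and has compact support in the orthant. This gives $\Psi$ and proves (c). ∎

### A.5 Proof for Theorem 3.2

**Part (a).** We will show that, for $n\ge D$,
$$E\max_{r,v}|\widehat{\mathcal S}(r,v)-\mathcal S(r,v)|\le C\sqrt{\frac{D\log(ep/D)}{n}}. \tag{10}$$
By Markov's inequality, the maximum is then below $1/2$ with probability at least $1-\epsilon$. On this event, Proposition 3.1 shows that the true root has score below $1/2$. Any candidate separated from it by a strong edge has score above $1/2$. Only the edges between $\widehat r$ and $r^*$ are wrongly oriented, so no strong edge is.

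*Bias.* The Hessian of $\Psi$ is bounded, $E\widehat u=u$, and $E\|\widehat u-u\|^2\le C/n$. Hence $|E\widehat T-T|\le C/n$. A path has at most $2D$ terms, so its bias is at most $CD/n$.

*Concentration on one directed path.* Let $Y$ be a sum of $l$ consecutive empirical local scores on a directed path, read in either direction. It is a function of an array with $n$ rows and $l+2$ columns. Changing one entry changes $Y$ by at most $C/n$, because the entry occurs in at most three terms and $\Psi$ is Lipschitz.

Reveal the entries row by row, and within each row from parent to child. Given two values of the current entry, (6) couples the rest of the row so that the copies merge with probability at least $\rho$ at each step. The expected number of unequal entries is at most $1/\rho$. Each martingale difference is therefore at most $C/n$ in magnitude. The Azuma–Hoeffding bound gives
$$Ee^{\lambda(Y-EY)}\le e^{C\lambda^2l/n}\qquad(\lambda\in\mathbb R). \tag{11}$$
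The same bound with $l=1$ holds for any single local score, by independence of the rows. In particular, the expected maximum of $k$ such centered sums in absolute value is at most $C\sqrt{l\log(2k)/n}$.

*Reduction to directed paths.* Any path moves first toward the root and then away from it. Its sum consists of the initial term, at most one term at the turning node, and two sums along directed paths. There are at most $2p^2$ distinct single terms. Their contribution is at most $C\sqrt{\log(ep)/n}$, and $\log(ep)\le D\log(ep/D)$.

Fix one of the two reading directions. For a node $v$ of depth at least two, let $\xi_v$ be the centered empirical score of the triple formed by $v$, its parent and its grandparent. Otherwise put $\xi_v=0$. Let $Y_v$ be the sum of $\xi$ over $v$ and its ancestors. Every centered directed sum is a difference of two such variables, so it remains to bound $E\max_v|Y_v|$.

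*Chaining.* Let $V_0$ be the set of non-root nodes. Inductively, $V_m$ consists of the non-root nodes whose depth lies in one residue class modulo $2^m$. Split that class into two classes modulo $2^{m+1}$, and let $V_{m+1}$ be the part with fewer nodes. Then $|V_m|\le p/2^m$.

Choose $M$ with $2^M\le D<2^{M+1}$. For $m\le M$, let $v^{(m)}$ be the first node of $V_m$ on the path from $v$ to its root, or the root if there is none. Let $v^{(M+1)}$ be the root. Then
$$Y_v=\sum_{m=0}^M\big(Y_{v^{(m)}}-Y_{v^{(m+1)}}\big).$$
The node $v^{(m)}$ determines $v^{(m+1)}$, and their distance is at most $2^{m+1}$. Level $m$ thus has at most $p/2^m$ nonzero increments. By (11),
$$E\max_v|Y_v|\le C\sum_{m=0}^M\sqrt{\frac{2^m\log(2p/2^m)}{n}}\le C\sqrt{\frac{D\log(ep/D)}{n}} .$$
This proves (10).

**Part (b).** For an independent copy $X_j'$ of $X_j$, the QVF relation gives
$$E\big[X_j^2-X_j-(1-\sigma)X_jX_j'\big]=(1-\sigma)\,\mathrm{Var}(E(X_j\mid X_{\mathrm{pa}(j)})).$$
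This is zero at a root and at least $c\tau^2$ elsewhere. The expression in brackets has bounded variance by Lemma A.1(a).

By Chebyshev's inequality, its average over $C\tau^{-4}$ disjoint pairs of samples has error at most $c\tau^2/3$ with probability at least $3/4$. By Hoeffding's inequality, the median of $C\log(p/\epsilon)$ independent such averages has this accuracy with probability at least $1-\epsilon/p$. A union bound over the nodes completes the proof. ∎

### A.6 Proof for Theorem 3.3

Since $n^*\ge1$, we may assume that $p$ is large. The case $\tau=0$ follows by taking a sufficiently small positive $\tau$.

Let $m=\lfloor p/(D+1)\rfloor$. Then $p/D\le4m$, and hence $\log(ep/D)\le4\log(2m)$. Take $m$ disjoint copies of the construction in Section 2.2, with $L=D$ and $\ell=\lfloor D/4\rfloor$. Leave the remaining nodes isolated.

If $D\le3$, the claimed bound is at most $C\log p$, and it suffices to treat $\tau=\theta_*$. In this case use single edges of weight $-\theta_*$, with $L=\ell=1$. Then $Q_\to=Q_\leftarrow$, and Lemma A.3 applies unchanged.

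Put $\zeta=1/100$. Suppose that $n$ is at most a sufficiently small constant times the claimed rate. By (8),
$$e^{-n\mathrm{KL}(Q_\to\|Q_\leftarrow)}\ge(2m)^{-\zeta},\qquad e^{Cn\tau^4}\le p^\zeta,$$
where $C$ is the constant in (7).

For any test between two laws, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$ [19, Lemma 2.6]. Thus any test between $Q_\to^{\otimes n}$ and $Q_\leftarrow^{\otimes n}$ has errors $\alpha,\alpha'$ with
$$\alpha+\alpha'\ge\tfrac12(2m)^{-\zeta}.$$
Let $\Omega$ be the sum of the errors of the same test under $\bar P_\to$ and $\bar P_\leftarrow$.

*Case $D\le\sqrt p$.* Here $\sqrt p\le4m\le(2m)^2$, so $m$ is large. The second inequality in (7) gives
$$\Omega\ge(\alpha^2+\alpha'^2)p^{-\zeta}\ge\tfrac18(2m)^{-6\zeta}\ge\frac1{4m}.$$

*Case $D>\sqrt p$.* Here $\ell\ge\sqrt p/8$ and $2m\le p$. The first inequality in (7) gives, for large $p$,
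$$\Omega\ge\tfrac12(2m)^{-\zeta}-Cp^{\zeta/2-1/4}\ge\tfrac13(2m)^{-\zeta}\ge\frac1{4m}.$$

Now choose a fair direction independently for each path, and draw its root from the corresponding mixture. Every resulting model belongs to $\mathcal F(p,D,\tau)$, and all have the same moralized graph. Orienting the strong edges reveals all $m$ directions.

The posterior factorizes over the paths. The largest possible probability of identifying all the directions is therefore at most
$$\Big(1-\frac1{8m}\Big)^m\le e^{-1/8}<\frac9{10}. \qquad∎$$

### A.7 Proof for Theorem 3.5

Constants in this proof may depend on $d$. Put $\theta_{ij}=0$ when there is no edge $i\to j$, and write
$$b_j=e^{a_j},\qquad z_{ij}=e^{\theta_{ij}},\qquad s_{ik}=\theta_{ik}+\theta_{ki}.$$

**A cut identity.** Define a symmetric edge flow and the total flow out of a node by
$$\omega_{ik}=b_ib_k(1-e^{s_{ik}})^2,\qquad o_i=\sum_{j:\,i\to j}\omega_{ij}=b_i\sum_jb_j(1-z_{ij})^2 .$$
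For a set of nodes $U$, the quantity
$$\Phi(U)=\sum_{i\in U}o_i-\sum_{\{i,k\}\subset U}\omega_{ik}$$
is the total flow on the edges leaving $U$. Let $\Phi_{ik}$ be its minimum over the sets that contain $i$ but not $k$.

If $i\to k$ is strong, then $\Phi_{ik}\ge\omega_{ik}\ge c$. On the other hand $\Phi_{ki}=0$, as is seen by taking $k$ together with its descendants. It therefore suffices to estimate every $o_i$, and every $\omega_{ik}$ on $G^m$, to within a small constant times $1/p$. We then orient each pair by comparing the two estimated minima.

**Local observables.** For an edge $\{i,k\}$ of $G^m$, let $S$ be the set of the other neighbors of $i$ and $k$. Put
$$F(x,y)=\log\frac{x!\,y!\,P(X_i=x,X_k=y,X_S=0)}{P(X_i=0,X_k=0,X_S=0)},\qquad 0\le x\le2d+1,\quad y\in\{0,1\}.$$
By the Markov property of $G^m$, the ratio is unchanged if all remaining variables are also set to zero. Hence
$$F(x,y)=a_ix+a_ky+s_{ik}xy-\sum_jb_j(z_{ij}^xz_{kj}^y-1). \tag{12}$$

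The probabilities defining $F$ are bounded below by a constant. Indeed, each of the at most $2d$ nodes in $S$ is zero with conditional probability at least $e^{-e^{a_+}}$ given its parents, and all parents of $i$ and $k$ have bounded prescribed values. By Hoeffding's inequality, for small $\delta$, a sample of size $C_\epsilon\delta^{-2}\log p$ estimates all values of all the functions $F$ to within $\delta$, with probability at least $1-\epsilon$.

By (12),
$$2F(1,0)-F(0,0)-F(2,0)=o_i/b_i .$$
It remains to estimate $a_i$ and $s_{ik}$. These are the coefficients of $x$ in $F(x,0)$ and in $F(x,1)-F(x,0)$ respectively. Both functions have the form
$$\alpha_0+\alpha_1x+\sum_{l=1}^d\gamma_lz_l^x,\qquad |\gamma_l|\le e^{a_+},\quad 0<z_l\le1. \tag{13}$$
We estimate $\alpha_1$ by the corresponding coefficient of any function (13) that is within $2\delta$ of the estimated values.

**Stability of the linear coefficient.** We use an annihilating polynomial, as in Prony's method. Let $f$ be the difference of two functions (13), and suppose that $|f|\le4\delta$ on $\{0,\dots,2d+1\}$. Write $f$ in the same form, now with at most $2d$ exponential terms. Put $\lambda=\delta^{1/(2d+1)}$ and
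$$\Pi(z)=(z-1)\prod_{l:\,z_l\le1-\lambda}\frac{z-z_l}{1-z_l}=\sum_{x=0}^{2d+1}\Pi_xz^x .$$
Then $\Pi(1)=0$, $\Pi'(1)=1$ and $\sum_x|\Pi_x|\le2(2/\lambda)^{2d}$.

If $z_l\le1-\lambda$, then $\Pi(z_l)=0$. Otherwise $|\Pi(z_l)|\le\lambda$, because each fraction in the product lies in $[0,1]$ at $z=z_l$. Since
$$\sum_x\Pi_xf(x)=\alpha_1+\sum_l\gamma_l\Pi(z_l),$$
we obtain $|\alpha_1|\le C(\delta\lambda^{-2d}+\lambda)\le C\lambda$.

Thus the parameters $a_i$ and $s_{ik}$, and hence $o_i$ and $\omega_{ik}$, are estimated to within $C\delta^{1/(2d+1)}$ at all non-isolated nodes. Isolated nodes have $o_i=0$. Taking $\delta=(c/p)^{2d+1}$ gives the required accuracy from $C_{d,\epsilon}\,p^{4d+2}\log p$ samples. ∎
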